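# FlowMonitor: The Price of Many Thresholds in Differentially Private Sequential Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

The OutsideInterval mechanism behind DP-SPRT compares a running sum with two thresholds at the privacy cost of one. We ask how far this bargain extends when the benchmark is the best possible mechanism. Suppose that $m$ running sums of the same records are each compared with a threshold up to $k$ times, with false-alarm probability $\alpha$ and miss probability $\beta$. We propose FlowMonitor, an $\varepsilon$-DP mechanism that detects any crossing by a margin of

$$\frac1\varepsilon\left[\log\frac k\alpha+\Big(\sqrt{2\log m}+\sqrt{\log(1/\beta)}\Big)^2\right].$$

We prove that this margin is minimax optimal, leading constants included, in every joint asymptotic regime of $m,k,\alpha,\beta$. For a fixed number $m\ge2$ of sums and $k\ge\log(1/\beta)$, the optimal margin exceeds that of one sum by order $\varepsilon^{-1}\log\log(1/\beta)$. The two ends of an interval are an exception: a second mechanism, which uses no threshold noise, monitors both within $O(1/\varepsilon)$ of the one-threshold optimum.

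## 1 Introduction

A sequential test stops when a running sum of the observations crosses a boundary. Wald's test has two boundaries on one sum. A clinical trial with several endpoints, or a test between several hypotheses, follows many sums, and one participant may affect all of them. Since the stopping time is public, it has to be made private.

Michel, Basu and Kaufmann (2025) do this for Wald's test with their OutsideInterval mechanism. They show that it handles two thresholds with the noise that AboveThreshold uses for one. This compares two particular algorithms, and it leaves open what a threshold really costs. *Is the second threshold free for an optimal mechanism? What do further thresholds cost, and is a new statistic more expensive than a new look at an old one?* We answer these questions under pure differential privacy (DP).

**Related Work.** AboveThreshold goes back to Dwork et al. (2009). Its textbook analysis (Dwork and Roth, 2014) treats our $mk$ comparisons as unrelated, and gives the margin $16\varepsilon^{-1}\log(2mk/\beta)$ when $\alpha=\beta$. Lyu et al. (2017) tune how its budget is divided between threshold noise and query noise. Durfee (2023) obtains closed-form output probabilities with Gumbel noise, and sharper privacy bounds for structured queries. For one sum and one threshold, our mechanism reduces to his Gumbel rule.

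The closest bounds are due to Chaturvedi et al. (2026), for a black-box generalization of the case $k=1$. For $\alpha=\beta$ and any $\theta>0$, the exponents in their upper bound correspond to the margin $\varepsilon^{-1}[(2+\theta)\log m+(3+\theta+2/\theta)\log(1/\beta)]$. Their lower bound corresponds to $\varepsilon^{-1}[\log m+2\log(1/\beta)]$. Cohen et al. (2024) show that monitoring one counter has logarithmic error even under approximate DP. Jacobsen et al. (2026) find the optimal rate at which a private test accumulates evidence on i.i.d. data. Our guarantees concern worst-case streams.

**Contributions.**

1. We introduce FlowMonitor, with an explicit non-asymptotic margin (Theorems 1 and 2).
2. We prove a matching lower bound (Theorem 3). It shows that thresholds on different sums force a division of the privacy budget, while repeated looks cost only an additive $\varepsilon^{-1}\log k$.
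3. For fixed $m$, we determine the extra cost over one sum within a factor of two (Theorem 4).
4. We give a mechanism for intervals that is optimal up to an additive constant (Theorem 5), and show that OutsideInterval is not optimal (Proposition 1).

## 2 Preliminaries: Running Sums and Private Monitors

**Running sums.** Records arrive over time, and each contributes to $m$ running sums, called *scores*. Replacing a record changes each of its contributions by at most $1$.

At step $n$, the current value $q_n\in\mathbb R$ of score $j_n$ is compared with a threshold $T_n$. The *schedule* $(j_n)$ and the thresholds are public, and each score appears at most $k$ times. Any number of records may arrive between steps.

**Definition 1 (Neighboring Streams).** Streams $q$ and $q'$ are neighboring if, for some step $i$ and some $v\in[-1,1]^m$,
$$q'_n-q_n=v_{j_n}\mathbf 1\{n\ge i\}\quad\text{for all }n.$$

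For $k=1$, this is the usual setting of $m$ arbitrary queries of sensitivity $1$.

**Private monitors.** A *monitor* reads $q_1,q_2,\dots$ and decides after each value, possibly at random, whether to halt. Like AboveThreshold and OutsideInterval, it sees the data only through these values. It outputs its halting step $\tau$, with $\tau=\infty$ if it never halts. It is $\varepsilon$-DP if $\mathbb P_q(\tau=n)\le e^\varepsilon\,\mathbb P_{q'}(\tau=n)$ for all neighboring $q,q'$ and all $n\le\infty$.

**Definition 2 (Margin).** A monitor has margin $g$ at levels $(\alpha,\beta)$ if, for every stream $q$:

- **(i) False alarms.** $\mathbb P_q(\tau<\infty,\ q_\tau\le T_\tau)\le\alpha$.
- **(ii) Misses.** $\mathbb P_q(\tau>n)\le\beta$ whenever $q_n\ge T_n+g$.

Let $g^\star(m,k)$ be the infimum of the $g$ such that every schedule and threshold sequence admits an $\varepsilon$-DP monitor with margin $g$. Throughout, we write
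$$a=\log(1/\alpha),\qquad b=\log(1/\beta),\qquad \Lambda=\log k+a+b .$$

## 3 FlowMonitor Mechanism

### 3.1 General Definition

FlowMonitor stores one number $W_j\ge1$ per score, and its probability of still running is a function $H(W)$.

Call a positive function $F$ on $[1,\infty)^m$ *regular* if
$$|\log F(W)-\log F(W')|\le\tfrac12\max_l|\log W_l-\log W'_l| .$$
The mechanism takes an exponent $\eta\in[0,1]$ and regular functions $H,A_1,\dots,A_m$, with $H$ continuously differentiable, such that
$$H(1,\dots,1)=1,\qquad -\frac{\partial H}{\partial W_j}=\frac{W_j^{-\eta}}{A_j(W)} .\tag{1}$$

> **Algorithm 1: FlowMonitor**
>
> Set $W=(1,\dots,1)$ and draw $U$ uniformly from $(0,1)$. At step $n$, with $j=j_n$:
> 1. Compute $w_n=\dfrac{\alpha}{mk}\,e^{\varepsilon(q_n-T_n)}$.
> 2. Run $dW_j/ds=w_nA_j(W)$ for one unit of time, keeping the other coordinates fixed.
> 3. Halt if $H(W)\le U$.

Usually, the probability of halting on one score contains a factor for having survived the others, and the privacy losses of the two factors add. Here $A_j$ speeds up the flow so as to cancel that factor. By (1), the halting density is simply $w_nW_j^{-\eta}$.

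### 3.2 Generic analysis

**Theorem 1 (Privacy and False Alarms).** For every $\varepsilon>0$ and every choice of functions as above, FlowMonitor is $\varepsilon$-DP and satisfies condition (i) of Definition 2.

The proof is in Appendix A. It remains to choose $H$ so that misses are rare.

### 3.3 Variants of FlowMonitor

**Power mean.** For $\nu\in(0,1)$, let $\Phi(W)=\big(\frac1m\sum_lW_l^{\nu/2}\big)^{1/\nu}$ and take
$$H=\Phi^{-(1-\nu)},\qquad A_j=\frac{2m\Phi}{1-\nu},\qquad \eta=1-\frac\nu2 .$$

**Cube.** Let $f(z)=e^{-\max_lz_l}/m!$ on $\mathbb R_+^m$. This density is a one-sided form of the $\ell_\infty$ noise of Hardt and Talwar (2010) and Steinke and Ullman (2016). With $z_l=\frac12\log W_l$, take
$$H=\int_{\mathbb R^m_+}f(z+y)\,dy,\qquad h_j=-\frac{\partial H}{\partial z_j},\qquad A_j=\frac2{h_j},\qquad\eta=1 .$$

**Theorem 2 (Margin of FlowMonitor).**

**(i)** For $m\ge2$, the power-mean variant with $\nu=\sqrt{2\log m}\big/\big(\sqrt{2\log m}+\sqrt b\big)$ has a margin $g$ with
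$$\varepsilon g=\log(k/\alpha)+\big(\sqrt{2\log m}+\sqrt b\big)^2 .$$

**(ii)** Let $\Gamma_m(x)=e^{-x}\sum_{r=0}^{m-1}x^r/r!$, and let $x_\beta>0$ solve $\Gamma_m(x_\beta)=\beta$. The cube variant has a margin $g$ with
$$\varepsilon g=\Lambda+2(x_\beta-b).$$
This equals $\Lambda$ for $m=1$, and $\Lambda+2(m-1)\log b+O_m(1)$ as $\beta\to0$.

See Appendix B for the proof.

## 4 On the Optimality of FlowMonitor

All lower bounds in this paper assume $\varepsilon\le1$ and $\alpha,\beta\le1/8$. They hold even if the monitor knows the schedule in advance.

### 4.1 Comparison with a Lower Bound

**Theorem 3 (Lower Bound for Private Monitors).** Let $L=\log(m/\beta)$. For all $m,k\ge1$, we have $\varepsilon g^\star(m,k)\ge\Lambda-8$ and
$$\varepsilon g^\star(m,k)\ \ge\ \log\frac k\alpha+\Big(\sqrt{2\log m}+\sqrt b-6\sqrt{\log(25L)}\Big)_+^2-6 .$$

Together with Theorem 2, this gives our main result.

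**Corollary 1 (Optimal Margin).** With an absolute implied constant,
$$\varepsilon g^\star(m,k)=\log\frac k\alpha+\Big(\sqrt{2\log m}+\sqrt{\log(1/\beta)}\Big)^2+O\big(\sqrt{L\log L}\big).$$

The main term is at least $L$. The relative error therefore vanishes whenever $mk/(\alpha\beta)\to\infty$. In particular, as $\Lambda\to\infty$, monitoring $m$ scores costs the same as monitoring one, to first order, exactly when $\log m=o(\Lambda)$.

The square has a simple interpretation:
$$\big(\sqrt{2\log m}+\sqrt b\big)^2=\inf_{0<\nu<1}\Big(\frac{2\log m}{\nu}+\frac b{1-\nu}\Big).$$
Every monitor pays as though it spent a fraction $\nu$ of its budget on locating the score and the remainder on making sure that it halts. The parameters $k$ and $\alpha$ take no part in this division.

The proof, in Appendix C, iterates a dichotomy. Suppose the monitor is likely to pass many scores at a common level. Either it also passes a smaller group at a much higher level, or a packing argument shows that it passes nearly all of them at a somewhat higher level. In the second case, the packing recovers part of the probability lost to group privacy.

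Packing is standard (Hardt and Talwar, 2010), as is the factor two in lower bounds for private selection (see Liu and Talwar, 2019). The cross term $2\sqrt{2b\log m}$ comes from the iteration.

### 4.2 A Fixed Number of Scores

For fixed $m$, the error in Corollary 1 hides the cost of the additional scores. A different argument, given in Appendix D, shows that this cost is unbounded.

**Theorem 4 (Cost of Finitely Many Scores).** Fix $m\ge2$. As $\beta\to0$, uniformly in $\alpha$, $\varepsilon$ and $k\ge b$,
$$(m-1)\log\frac b{\log b}-O_m(1)\ \le\ \varepsilon g^\star(m,k)-\Lambda\ \le\ 2(m-1)\log b+O_m(1).$$

## 5 On Two Opposite Thresholds

Now let $q_n$ be a single running sum, compared at each step with an interval $[T_0^n,T_1^n]$. On halting, the monitor also releases a side, $\top_0$ or $\top_1$, and privacy covers this output. A false alarm is $\top_1$ with $q_n\le T_1^n$, or $\top_0$ with $q_n\ge T_0^n$. A miss is passing a value at distance at least $g$ from the interval.

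This amounts to monitoring the two scores $q$ and $-q$. Since a record always moves them in opposite directions, the cost in Theorem 4 can be avoided. Let $\sigma(x)=e^x/(1+e^x)$.

> **Algorithm 2: ReflectInterval** (for $T_0^n<T_1^n$)
>
> Set $C_0=0$. At step $n$:
> 1. Compute $x_n=\varepsilon(q_n-T_1^n)-C_{n-1}$ and $y_n=\varepsilon(T_0^n-q_n)+C_{n-1}$.
> 2. In a single draw, halt with $\top_1$ with probability $\sigma(x_n)$, or with $\top_0$ with probability $\sigma(y_n)$.
> 3. Otherwise set $C_n=C_{n-1}+\log(1+e^{x_n})-\log(1+e^{y_n})$.

Step 2 adds logistic noise of scale $1/\varepsilon$ to a corrected sum and checks whether the result leaves the interval. Step 3 replaces threshold noise by a deterministic pull towards the interval. This update is the classical filtering recursion for a two-state hidden Markov chain, and a smooth version of Skorokhod reflection.

**Theorem 5 (ReflectInterval).** ReflectInterval is $\varepsilon$-DP, even over an infinite horizon. For every stream and every $n$,
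$$\mathbb P(\tau=n,\top_1)\le e^{\varepsilon(q_n-T_1^n)},\qquad \mathbb P(\tau=n,\top_0)\le e^{\varepsilon(T_0^n-q_n)},$$
$$\mathbb P(\tau>n)\le e^{-\varepsilon\,\mathrm{dist}(q_n,[T_0^n,T_1^n])}.$$

Widening the intervals by $\varepsilon^{-1}\log(2k/\alpha)$ on each side gives the margin $(\Lambda+\log2)/\varepsilon$ over $k$ steps. A single threshold already requires $(\Lambda-8)/\varepsilon$. *The second end of an interval is therefore free, up to an additive constant, even against an optimal mechanism.*

**Comparison with OutsideInterval.** That mechanism draws $Z$ once and independent, identically distributed noises $Y_n$. It halts with $\top_0$ if $q_n+Y_n\le T_0^n-Z$, and otherwise with $\top_1$ if $q_n+Y_n\ge T_1^n+Z$. It pays for $k$ looks as if they were $k$ unrelated scores.

**Proposition 1.** Suppose $Y_n$ is symmetric, and OutsideInterval is $\varepsilon$-DP on running sums of bits for all thresholds $-\infty\le T_0^n\le T_1^n$. Use it for $k$ steps with $T_0^n=-\infty$ and any public upper thresholds. Then its margin obeys the lower bounds of Theorem 3 for $k$ scores with one look each.

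For fixed $\alpha$ and $k\to\infty$, its margin is thus at least $2-o(1)$ times the optimum when $\beta$ is fixed, and at least $3-o(1)$ times the optimum when $\beta=k^{-1/2}$. Both results of this section are proved in Appendix E.

**Application to DP-SPRT.** The Laplace version of DP-SPRT takes Wald's boundaries at levels $(\gamma\alpha,\gamma\beta)$. On the scale of the sum, it widens them by $6\varepsilon^{-1}\log(n^s\zeta(s)/\delta)$, where $s>1$ and $\delta$ is $(1-\gamma)\alpha$ or $(1-\gamma)\beta$.

With ReflectInterval, the factor $6$ becomes $1$. Under the null, the sum reaches Wald's upper boundary with probability at most $\gamma\alpha$. If it never does, Theorem 5 bounds the probability of $\top_1$ by $\sum_n(1-\gamma)\alpha/(n^s\zeta(s))=(1-\gamma)\alpha$. The type II error is symmetric.

## 6 Discussion and Future Work

In units of $1/\varepsilon$, one threshold needs the margin $\Lambda+O(1)$. The opposite threshold adds $O(1)$. A fixed number of further scores adds order $\log\log(1/\beta)$ when $k\ge b$. In general, $m$ scores add $2\log m+2\sqrt{2\log m\,\log(1/\beta)}$, up to the error in Corollary 1.

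Several questions remain. Theorem 4 leaves a factor of two open. Corollary 1 resolves the cross term only when $\log m$ and $b$ are both large compared with $\log L$. Our lower bounds use a schedule that visits the scores one after another, and they concern monitors that see only the compared values. Other schedules, or access to the records, may allow smaller margins. Approximate DP and monitors that raise several alarms are natural next cases.

# Appendix

## A Privacy of FlowMonitor: Proof of Theorem 1

**Step 1: Output probabilities.** A regular $A_j$ is locally Lipschitz and at most $A_j(1,\dots,1)\max_l\sqrt{W_l}$. The flow therefore has a unique solution, which does not blow up.

Write $W(s)$, $s\in[n-1,n]$, for the state during step $n$. By (1), $H(W(s))$ decreases and
$$\mathbb P_q(\tau>n)=H(W(n)),\qquad \mathbb P_q(\tau=n)=\int_{n-1}^nw_n\,W_{j_n}(s)^{-\eta}\,ds .\tag{2}$$
If $q_n\le T_n$, the integral is at most $w_n\le\alpha/(mk)$. Summing over at most $mk$ steps proves the false-alarm bound.

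**Step 2: Comparing two trajectories.** Let $q'$ be a neighbor of $q$ with parameters $(i,v)$, and let $W'$ be its trajectory. The trajectories agree up to time $i-1$. Let $s\ge i-1$ be such that
$$\max_l|\log(W'_l/W_l)|\le2\varepsilon\quad\text{throughout }[0,s].\tag{3}$$

By regularity, $A_j(W')/A_j(W)\in[e^{-\varepsilon},e^\varepsilon]$ on $[0,s]$. Whenever coordinate $j$ moves during $(i-1,s)$, the ratio of its two velocities therefore lies in
$$\mathcal I_j=\big[e^{\varepsilon(v_j-1)},\,e^{\varepsilon(v_j+1)}\big].$$

Hence $W_j'(s)/W_j(s)$ is a weighted average of numbers in $\mathcal I_j$ and of the number $1$, which has the positive weight $W_j(i-1)/W_j(s)$. Since $1\in\mathcal I_j\subseteq[e^{-2\varepsilon},e^{2\varepsilon}]$, this average lies in $\mathcal I_j$ and strictly between $e^{-2\varepsilon}$ and $e^{2\varepsilon}$.

Thus there is no first time at which equality is reached in (3). By continuity, (3) holds at all times, and so does
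$$\big|\varepsilon v_j-\log(W_j'/W_j)\big|\le\varepsilon\quad\text{for every }j.\tag{4}$$

**Step 3: Comparing the outputs.** For $n<i$, the integral in (2) is unchanged. For $n\ge i$ and $j=j_n$, the log-ratio of the two integrands is
$$\varepsilon v_j-\eta\log\frac{W_j'}{W_j}=(1-\eta)\,\varepsilon v_j+\eta\Big(\varepsilon v_j-\log\frac{W'_j}{W_j}\Big).$$
By (4), this lies in $[-\varepsilon,\varepsilon]$. The output $\tau=\infty$ has probability $H$ at the final state. By (3) and regularity, this also changes by a factor of at most $e^\varepsilon$. ∎

## B The Variants of FlowMonitor: Proof of Theorem 2

### B.1 Power mean

The function $\Phi$ is increasing in each coordinate and homogeneous of degree $1/2$, so it is regular. The same then holds for $H$ and $A_j$. We have $\Phi(1,\dots,1)=1$ and $\partial\Phi/\partial W_j=\Phi^{1-\nu}W_j^{\nu/2-1}/(2m)$, which give (1).

During step $n$, with $j=j_n$, the inequality $\Phi\ge m^{-1/\nu}\sqrt{W_j}$ yields
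$$\frac{d\sqrt{W_j}}{ds}=\frac{m\,w_n\Phi}{(1-\nu)\sqrt{W_j}}\ge m^{1-1/\nu}w_n .$$
At the end of the step, the same inequality gives
$$\Phi\ge m^{1-2/\nu}w_n=m^{-2/\nu}\,\frac\alpha k\,e^{\varepsilon(q_n-T_n)} .$$
Thus $H\le\beta$ as soon as
$$\varepsilon(q_n-T_n)\ge\log\frac k\alpha+\frac{2\log m}\nu+\frac b{1-\nu}.$$
Substituting the stated $\nu$ proves (i). ∎

### B.2 Cube

We have $h_j(z)=\int_{y\ge0,\ y_j=0}f(z+y)\,dy$, read as $f(z)$ when $m=1$. Since $\log f$ is $1$-Lipschitz for the supremum norm, so are $\log H$ and $\log h_j$ as functions of $z$. This is regularity in $W$. The chain rule gives (1).

Write $e^{-\max z}=\int_{\max z}^\infty e^{-t}dt$. Integrating shows that, under $f$, each coordinate has density $\Gamma_m/m$ and the maximum has tail function $\Gamma_m$. Consequently
$$h_j(z)\le\Gamma_m(z_j)/m,\qquad H\le\Gamma_m(z_j).$$

Suppose $H>\beta$ after step $n$, and let $j=j_n$. Then $z_j<x_\beta$ throughout the step. The flow reads $w_n\,ds=e^{2z_j}h_j\,dz_j$. Since $e^x\Gamma_m(x)$ is nondecreasing,
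$$m\,w_n\le\int_0^{x_\beta}e^{2x}\Gamma_m(x)\,dx\le\beta e^{x_\beta}\int_0^{x_\beta}e^xdx<\beta e^{2x_\beta}.$$
That is, $\varepsilon(q_n-T_n)<\Lambda+2(x_\beta-b)$, which proves the margin.

Finally, $x_\beta=b+\log\sum_{r<m}x_\beta^r/r!$. This equals $b$ for $m=1$, and $b+(m-1)\log b+O_m(1)$ as $\beta\to0$. ∎

## C Lower Bound: Proof of Theorem 3

Take $T_n=0$ and the schedule that visits score $1$ for $k$ steps, then score $2$ for $k$ steps, and so on. Fix an $\varepsilon$-DP monitor with margin $g$.

Streams may now be prefixes. The monitor *passes* a stream if it has not halted by its end. We use group privacy in the following form: if two streams differ by $v_{j_n}\mathbf 1\{n\ge i\}$, with $\|v\|_\infty\le t$ for an integer $t$, then probabilities differ by a factor of at most $e^{\varepsilon t}$.

Let $u_0=\lfloor\varepsilon^{-1}\log(1/(2\alpha))\rfloor$, so that $\varepsilon u_0\ge a-\log2-1$. On a nonpositive stream, the monitor halts with probability at most $\alpha$. Shifting all scores by $u_0$ shows that
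$$\text{every stream with values at most }u_0\text{ is passed with probability at least }1/2.\tag{5}$$

**Two useful lemmas.**

**Lemma 1 (Last Run).** Suppose that a stream ending with $\ell\ge1$ values equal to an integer $u$ is passed with probability at least $p\ge2\beta$. Then
$$\varepsilon g\ge\varepsilon u+\log(\ell p/\beta)-5.$$

*Proof.* For $1\le n\le\ell$, let $r_n$ be the probability of passing the stream up to the $n$-th value of this final run. Truncate the run at an $n$ that maximizes $nr_n$, and replace $(\ell,p)$ by $(n,r_n)$. Neither $p$ nor $\ell p$ decreases. We may therefore assume $r_\ell=p$ and $r_{\lceil\ell/2\rceil}\le2p$.

Let $t=\lfloor\varepsilon^{-1}\log(p/(2\beta))\rfloor\ge0$. A stream whose last value is at least $\lceil g\rceil-t$ is passed with probability at most $e^{\varepsilon t}\beta\le p/2$, as one sees by raising that value by $t$. In particular, $h=\lceil g\rceil-t-u$ is a positive integer.

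Cut the stream at any position of the run, and raise the value there by $h$. The monitor reaches this position with probability at least $p$, and passes it with probability at most $p/2$. On the original stream, it therefore halts there with probability at least $e^{-\varepsilon h}p/2$. Summing over the last $\lfloor\ell/2\rfloor$ positions gives
$$\lfloor\ell/2\rfloor\,e^{-\varepsilon h}\,p/2\le r_{\lceil\ell/2\rceil}-r_\ell\le p .$$
Hence $e^{\varepsilon h}\ge\max(1,\lfloor\ell/2\rfloor/2)\ge\ell/5$, and
$$\varepsilon g\ge\varepsilon(u+h+t-1)\ge\varepsilon u+\log\frac{\ell p}{10\beta}-2 .\qquad∎$$

Applying Lemma 1 to (5), with $\ell=k$, proves $\varepsilon g\ge\Lambda-8$.

For the second bound, we use streams that are constant on each score, written as words with one level per score. Call $(u,n,p)$ *reachable* if some word of length at most $m$, ending in $n$ copies of $u$, is passed with probability at least $p$. By (5), $(u_0,m,1/2)$ is reachable.

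**Lemma 2 (Zoom or Push).** Let $(u,n,p)$ be reachable. Let $t,B\ge1$ and $R\ge2$ be integers with $n\ge R^2B$, and put $\ell=\lfloor n/(RB)\rfloor$. Then at least one of the following is reachable:
$$\text{(zoom)}\quad\big(u+2t,\ \ell,\ (1-1/R)\,p\big),$$
$$\text{(push)}\quad\big(u+t,\ (R-1)B\ell,\ Be^{-\varepsilon t}p/R\big).$$

*Proof.* Let $x\,u^n$ be the given word. For $1\le r\le RB$, consider
$$y_r=x\,u^{(r-1)\ell}\,(u+2t)^\ell .$$
The monitor is online, so it passes the prefix $x\,u^{(r-1)\ell}$ with probability at least $p$. If the zoom is not reachable, then on every $y_r$ it halts within the last $\ell$ scores with probability at least $p/R$.

Now consider $c=x\,(u+t)^{RB\ell}$, and divide its final run into $RB$ groups of $\ell$ scores. Each $y_r$ is within supremum distance $t$ of a prefix of $c$. On $c$, the monitor therefore halts in each group with probability at least $e^{-\varepsilon t}p/R$.

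These events are disjoint. Halting in any of the last $B$ groups implies passing $x\,(u+t)^{(R-1)B\ell}$. So the push is reachable. ∎

Since $n\ge R^2B$, we have $\ell\ge(1-1/R)\,n/(RB)$. A zoom thus multiplies $n$ by at least $(1-1/R)/(RB)$, and a push multiplies it by at least $(1-1/R)^2$.

**Step 1: Parameters.** Let $R=\lceil8L\rceil$, $t_0=\lceil\varepsilon^{-1}\log R\rceil$ and $\delta=\varepsilon t_0$. Then $2\le\log R\le\delta\le\log(25L)$. Put
$$I=\Big(\big\lfloor\sqrt{(\log m)/\delta}\big\rfloor-2\Big)_+,\qquad J=\Big(\big\lfloor\sqrt{2b/\delta}\big\rfloor-1\Big)_+,\qquad S=2I+J .$$
Note that $S\le\sqrt{2\log m}+\sqrt b\le\sqrt{3L}\le R/4$.

**Step 2: The iteration.** Start from $(u_0,m,1/2)$ with counters $(i,j)=(I,J)$. While $s=2i+j\ge1$, set $t=st_0$ and do the following.

- If $i\ge1$, apply Lemma 2 with $B=\lceil Re^{2i\delta}\rceil$. After a zoom, decrease $i$ by one. After a push, decrease $j$ by one.
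- If $i=0$, raise the final run by $t$ using group privacy. Count this as a push, and decrease $j$ by one.

The counter $j$ may become negative. In both cases, a push multiplies $p$ by at least $e^{-j\delta}$, where $j$ is the value before the update. There are at most $S$ rounds.

**Step 3: The runs stay long enough.** We have $RB\le2R^2e^{2i\delta}\le e^{(2i+3)\delta}$ and $(1-1/R)^{2S}\ge1/2$. In a round with $i\ge1$, it follows that
$$n\ge\frac m2\exp\Big(-\delta\sum_{r=i+1}^I(2r+3)\Big).$$
Here $I\ge1$, so $\log m\ge\delta(I+2)^2=4\delta+\delta\sum_{r=1}^I(2r+3)$. Hence $n\ge e^{(2i+4)\delta}\ge R^2B$. Lemma 2 therefore applies in every such round, and it leaves a nonempty run.

**Step 4: The final probability and level.** Each value of $j$ is used in at most one push, and pushes with $j\le0$ lose no probability. At the end,
$$p\ge\tfrac12(1-1/R)^Se^{-\delta J(J+1)/2}\ge\tfrac38\,e^{-\delta J(J+1)/2}\ge2\beta .$$
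For $J=0$, the last inequality uses $\beta\le1/8$. For $J\ge1$, it follows from $\delta(J+1)^2/2\le b$, which gives $\delta J(J+1)/2\le b-\delta$.

A push lowers $s$ by one and raises the level by $st_0$. A zoom lowers $s$ by two and raises the level by $2st_0\ge(s+(s-1))t_0$. The final level therefore satisfies
$$u\ge u_0+t_0S(S+1)/2 .$$

**Step 5: Conclusion.** The last score of the final word contributes $k$ values equal to $u$. Lemma 1 gives
$$\varepsilon g\ge\varepsilon u+\log(2k)-5\ge\log(k/\alpha)+\delta S^2/2-6 .$$
Since $S\ge2\sqrt{(\log m)/\delta}+\sqrt{2b/\delta}-8$, we have $S\sqrt{\delta/2}\ge\sqrt{2\log m}+\sqrt b-6\sqrt\delta$. This proves the theorem. ∎

## D A Fixed Number of Scores: Proof of Theorem 4

The upper bound is Theorem 2(ii). For the lower bound, keep the setting of Appendix C and take $b$ large in terms of $m$. We may assume
$$\varepsilon g\le\Lambda+m\log b,\tag{6}$$
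since otherwise there is nothing to prove.

**Step 1: Parameters.** Set
$$h=\Big\lceil\frac{(m+2)\log b}{\varepsilon}\Big\rceil,\qquad N=\Big\lfloor\frac b{2m\varepsilon h}\Big\rfloor,\qquad t=Nh,\qquad\ell=\lfloor k/N\rfloor .$$
Then $N=\Theta_m(b/\log b)$, $2\le N\le b\le k$, $\ell\ge k/(2b)$ and $\varepsilon t\le b/(2m)$.

For $0\le r<m$, let $u_r=u_0+rt$ and $p_r=\frac12(Ne^{-\varepsilon t}/2)^r$. These satisfy
$$p_r\ge\tfrac12e^{-b/2}\ge4\beta,\qquad\varepsilon u_r+\log p_r\ge a-3+r\log(N/2).\tag{7}$$

Any stream ending with $\ell$ values equal to $u_r+h$ is passed with probability less than $p_r/2$. Otherwise, Lemma 1 and (7) would give $\varepsilon g\ge\Lambda+(m+1)\log b-10$, contradicting (6).

**Step 2: Removing one score at a time.** We claim that every stream on the first $m-r$ scores with values at most $u_r$ is passed with probability at least $p_r$. For $r=0$, this is (5).

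Assume the claim for some $r\le m-2$. Let $x$ be a full stream on the first $m-r-1$ scores, with values at most $u_r+t$. Extend it on the next score by a staircase of $N$ runs of length $\ell$, the $i$-th run having value $u_r+ih$.

Fix $i\le N$. From the first step onward, lower the earlier scores by $t$ and the staircase score by $(i-1)h\le t$. All values before run $i$ are now at most $u_r$, and run $i$ has value $u_r+h$. By the induction hypothesis and Step 1, the monitor halts in that run with probability at least $p_r/2$.

On the unshifted stream, it therefore halts in run $i$ with probability at least $e^{-\varepsilon t}p_r/2$. These $N$ events are disjoint, and each implies passing $x$. So $x$ is passed with probability at least $p_{r+1}$, which proves the claim.

**Step 3: Conclusion.** Apply the claim with $r=m-1$ to $k$ values equal to $u_{m-1}$. Lemma 1 and (7) give
$$\varepsilon g\ge\Lambda+(m-1)\log(N/2)-8 .\qquad∎$$

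## E Two Opposite Thresholds: Proofs of Theorem 5 and Proposition 1

### E.1 ReflectInterval

The sum $x_n+y_n=\varepsilon(T_0^n-T_1^n)$ is negative and does not depend on the data. Given that step $n$ is reached, the probability of continuing is
$$c_n=1-\sigma(x_n)-\sigma(y_n)=\frac{1-e^{x_n+y_n}}{(1+e^{x_n})(1+e^{y_n})}\in(0,1).\tag{8}$$

**Privacy.** Replace $q_n$ by $q_n+(t/\varepsilon)\mathbf 1\{n\ge i\}$, so that neighbors correspond to $|t|\le\varepsilon$. Steps before $i$ are unaffected.

For $n\ge i$, let $d_n=\partial_tx_n=-\partial_ty_n$. Then $d_i=1$, and differentiating the update gives $d_{n+1}=c_nd_n\ge0$. By (8),
$$|\partial_t\log c_n|=d_n\,|\sigma(x_n)-\sigma(y_n)|\le d_n-d_{n+1}.$$
Also, $|\partial_t\log\sigma(x_n)|\le d_n$. Since $\mathbb P(\tau=n,\top_1)=\sigma(x_n)\prod_{r<n}c_r$, we get
$$|\partial_t\log\mathbb P(\tau=n,\top_1)|\le d_n+\sum_{r=i}^{n-1}(d_r-d_{r+1})=1 .$$
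The same bound holds for $\top_0$ and for $\mathbb P(\tau>n)$. Integrating over $t$ proves privacy, the output $\tau=\infty$ being handled by letting $n\to\infty$.

**Accuracy.** By (8) and the definition of $C_n$,
$$\mathbb P(\tau>n)\le\exp\Big(-\sum_{r\le n}\big[\log(1+e^{x_r})+\log(1+e^{y_r})\big]\Big)\le e^{-|C_n|}.$$
Thus $\mathbb P(\tau=n,\top_1)\le e^{-|C_{n-1}|+x_n}\le e^{\varepsilon(q_n-T_1^n)}$, and the bound for $\top_0$ is symmetric. Moreover,
$$\varepsilon(q_n-T_1^n)-C_n=\log\frac{e^{x_n}+e^{x_n+y_n}}{1+e^{x_n}}<0 .$$
Symmetrically, $\varepsilon(T_0^n-q_n)+C_n<0$. Hence $|C_n|\ge\varepsilon\,\mathrm{dist}(q_n,[T_0^n,T_1^n])$, which gives the last bound. ∎

### E.2 OutsideInterval

Let $s_n$ be the upper thresholds. On a stream $q\in\mathbb R^k$, the probability of halting at step $n$ is
$$p_n(q)=\mathbb P\big(q_i+Y_i<s_i+Z\text{ for all }i<n,\quad q_n+Y_n\ge s_n+Z\big).$$
Let $\|q'-q\|_\infty\le1$, and put $q''=(q_1+1,\dots,q_{n-1}+1,q_n-1)$. By monotonicity, $p_n(q'')\le p_n(q')$.

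Now run OutsideInterval with thresholds $(-\infty,\,s_i-q_i)$ for $i<n$, and with $T_0^n=T_1^n=q_n-s_n$. By the symmetry of $Y_n$, the output $(n,\top_0)$ has probability $p_n(q)$ on the bits $(0,0,0,\dots)$ and probability $p_n(q'')$ on the bits $(1,0,0,\dots)$. These inputs are neighbors, so
$$p_n(q)\le e^\varepsilon p_n(q'')\le e^\varepsilon p_n(q').$$
Using the upper thresholds $s_i-q_i$ at all $k$ steps gives the same inequality for the probability of never halting.

The one-sided mechanism is therefore an $\varepsilon$-DP monitor for $k$ scores with one look each, and the proof of Theorem 3 applies to it. ∎
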